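# THE VOLUME OF THE SET OF LADDER POINTS IN ONE-SIDED POLYNOMIAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ladder points of a linear semi-infinite program can fill a set of positive volume. We study this volume when a linear objective is minimized over the polynomials of degree less than \(n\) that majorize a function \(f\) on \([0,1]\). For \(f(t)=t^n\) and for \(f(t)=1/(z-t)\), \(z>1\), it is found exactly for every nonzero objective. For \(f(t)=t^n\), the \(L_1\) objective is, up to scale, the only one that maximizes it. If the objectives come from a fixed probability measure with infinite support, the ratio of the volume to this maximum tends monotonically to \(e^{-E}\) as \(n\to\infty\). Here \(E\) is the \(H^{1/2}\) energy of the logarithm of the density, possibly infinite. This is a strong Szegő type identity for the Legendre weight that needs no regularity. For the standard tangent test problem, the volume is found up to an exponentially small relative error.

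## 1. Introduction.

Simplex type methods for linear semi-infinite programming (LSIP) move between points at which \(n\) constraints are active ([2, 8]). In the ladder method of Liu and Ding [13], which extends [12], these constraints must also bound the objective from below. Their common point is then called a ladder point, and limits of ladder points are called generalized ladder points. Under the assumptions of [13], a solvable problem has an optimal solution among the generalized ladder points.

A linear program has finitely many ladder points, and one measures the search space by counting them. When the index set is an interval, a ladder point in \(\mathbb R^n\) depends on \(n\) real indices, so the count becomes a volume. *How large is this volume, and which objective has the most ladder points?* We have not found these questions in the literature. In this paper, we answer them for polynomial constraints, which occur in the main test problem of [13].

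For such constraints, ladders are the node sets of interpolatory quadrature rules with nonnegative weights. Peherstorfer [14] described the positive rules by polynomials with zeros in the unit disc, and Fam [6] computed the volume of the set of real monic polynomials of that kind. Wagner and Welzl [17] bounded the probability that a simplex with independent random vertices contains a given point. The change of variables that we use is a conditional form of those of Karlin and Shapley [9] and of Killip and Nenciu [10].

The behavior of the volume for large \(n\) is a question of strong Szegő type. On the circle, the sharp theory is due to Ibragimov and to Golinskii and Ibragimov (see [16]). Ryckman [15] obtained an analogue for Jacobi matrices with square-root type edges. These results do not cover Lebesgue measure on an interval, which corresponds to the circle weight \(|\sin\theta|\), whose logarithm is not in \(H^{1/2}\). The Hankel asymptotics of Deift, Its and Krasovsky [3] cover its smooth and Fisher–Hartwig perturbations. The sum rule of Gamboa, Nagel and Rouault [7] in canonical moments concerns entropy rather than energy. We prove an energy identity, relative to Lebesgue measure, for all probability measures on \([0,1]\) with infinite support.

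We write \(\mathrm B\) for the beta function, \(f[s_0,\dots,s_n]\) for a divided difference, and \(\Delta(t)=\prod_{i<j}(t_j-t_i)\). We put
\[
u_j=\lceil j/2\rceil,\qquad v_j=\lfloor j/2\rfloor+1,\qquad\text{so that}\quad u_j+v_j=j+1 .
\]
The set of moment vectors \((c_1,\dots,c_m)\) of probability measures on \([0,1]\) is denoted by \(M_m\). A superscript \(\circ\) refers to Lebesgue measure. Thus \(c^\circ=(1,\frac12,\dots,\frac1n)\) is the objective of one-sided \(L_1\) approximation.

**Problem P\((c,f)\).**
\[
\min\ \sum_{j=0}^{n-1}c_jx_j\qquad\text{s. t.}\qquad \sum_{j=0}^{n-1}x_jt^j\ge f(t)\quad\text{for } t\in[0,1].
\]

**Assumption 1.** \(n\ge2\) and \(f\in C^n[0,1]\).

**Assumption 2.** \(c_0=1\), and \((c_1,\dots,c_{n-1})\) is an interior point of \(M_{n-1}\).

Up to positive scaling, Assumption 2 covers every nonzero objective for which the volume can be positive (see the remark after Lemma 2.3).

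Section 2 proves the volume formula and identifies the extremal objective. Section 3 proves the limit theorem. Section 4 treats examples, including the tangent problem, and a summary ends the paper.

## 2. A volume formula.

For problem P\((c,f)\), the notions of [13] take the following form.

**Definition 2.1.** Let \(0\le t_1<\dots<t_n\le1\). The *basic point* of these indices is the coefficient vector of the polynomial of degree less than \(n\) that interpolates \(f\) at them. Their *weights* \(\lambda_i\) are defined by
\[
\sum_i\lambda_it_i^j=c_j,\qquad 0\le j<n.
\]
If all \(\lambda_i\ge0\), the indices *generate a ladder*, and the basic point is a *ladder point*. The closure of the set of ladder points is the set \(G(c,f)\) of *generalized ladder points*. We also put
\[
\Lambda(c)=\{t:\ 0<t_1<\dots<t_n<1,\ \lambda_i>0\text{ for all } i\}.
\]

We use canonical moments. Let \(c_j^-\) and \(c_j^+\) be the least and greatest \(j\)-th moments of probability measures with given \(c_1,\dots,c_{j-1}\). Set
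\[
p_j=\frac{c_j-c_j^-}{c_j^+-c_j^-},\qquad q_j=1-p_j,\qquad r_j=\prod_{i=1}^jp_iq_i,\qquad \zeta_j=q_{j-1}p_j,
\]
with \(q_0=1\) and \(\zeta_0=0\). For a measure \(\nu\), let \(H_k(\nu)=\det\big(\int t^{i+j}d\nu\big)_{i,j=0}^{k-1}\), with \(H_0=1\). The following facts are classical.

**Lemma 2.2.** ([4, 9])

1. *The map \((c_1,\dots,c_m)\mapsto(p_1,\dots,p_m)\) is a diffeomorphism from the interior of \(M_m\) onto \((0,1)^m\), and \(c_j^+-c_j^-=r_{j-1}\). Infinite sequences in \((0,1)\) correspond bijectively to probability measures with infinite support. Moreover, \(p_j^\circ=u_j/(j+1)\).*

2. *As far as its canonical moments are defined, a probability measure \(\sigma\) has monic orthogonal polynomials given by \(P_{-1}=0\), \(P_0=1\) and*
\[
P_{k+1}=(t-\beta_k)P_k-\gamma_kP_{k-1},\qquad \beta_k=\zeta_{2k}+\zeta_{2k+1},\quad \gamma_k=\zeta_{2k-1}\zeta_{2k}. \tag{1}
\]
*Furthermore, \(H_k(\sigma)=\prod_{j=1}^{k-1}\gamma_j^{k-j}\) and*
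\[
\frac{H_{k+1}(t\sigma)}{H_k(t\sigma)}=r_{2k}p_{2k+1},\qquad \frac{H_{k+1}((1-t)\sigma)}{H_k((1-t)\sigma)}=r_{2k}q_{2k+1}. \tag{2}
\]

3. *For a finitely supported probability measure, count atoms in \((0,1)\) twice and atoms at the endpoints once. If the count is at least \(n\), the moments form an interior point of \(M_{n-1}\). Every interior point has exactly two representing measures of count \(n\). The lower one has \(u_n\) atoms \(\xi_i\), none at \(1\), and \(n\)-th moment \(c_n^-\). The upper one has \(v_n\) atoms \(\eta_j\), one at \(1\), and \(n\)-th moment \(c_n^+\). If \(n=2k\), the \(\xi_i\) are the zeros of \(P_k\) and lie in \((0,1)\).*

Since \(\gamma_j=q_{2j-2}p_{2j-1}q_{2j-1}p_{2j}\), the second statement gives
\[
H_k=\prod_{j=1}^{2k-1}p_j^{\,k-u_j}q_j^{\,k-v_j}, \tag{3}
\]
in which the factor with \(j=2k-1\) equals \(1\).

We first write the volume as an integral over indices.

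**Lemma 2.3.** *Let Assumption 1 hold and let \(c_0=1\). Then*
\[
\operatorname{vol}G(c,f)\le\int_{\Lambda(c)}\Delta(t)\prod_{i=1}^n\big|f[t_1,\dots,t_n,t_i]\big|\,dt, \tag{4}
\]
*with equality if \(f^{(n)}\) has no zero in \((0,1)\).*

**Proof.** By Newton's interpolation formula, the map \(X\) from indices to basic points extends to a Lipschitz map on the simplex \(\Sigma=\{0\le t_1\le\dots\le t_n\le1\}\). It is \(C^1\) in the interior. By compactness, \(G(c,f)\) is the image under \(X\) of the closure of the set of ladder generators.

That closure contains \(\Lambda(c)\). Each of its other points lies on \(\partial\Sigma\) or has some \(\lambda_i=0\). By Lagrange's formula, \(\lambda_i\prod_{j\ne i}(t_i-t_j)\) is a polynomial in the indices with top term \(\pm\prod_{j\ne i}t_j\). Hence these other points form a null set, and so does their image. Thus \(\operatorname{vol}G(c,f)=\operatorname{vol}X(\Lambda(c))\).

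Let \(Q\) be the interpolant and \(A\) the Vandermonde matrix of the indices. Differentiating the equations \(Q(t_i)=f(t_i)\), we find that \(A\,DX\) is diagonal, with entries
\[
f'(t_i)-Q'(t_i)=f[t_1,\dots,t_n,t_i]\prod_{j\ne i}(t_i-t_j).
\]
So \(|\det DX|\) is the integrand in (4), and the area formula gives the inequality. If \(f^{(n)}\) has no zero in \((0,1)\), then \(f-Q\) has at most \(n\) distinct zeros by Rolle's theorem. In that case \(X\) is injective on \(\Lambda(c)\) and equality holds. ∎

We remark that a nonzero objective with a ladder has \(c_0>0\), so it can be scaled to have \(c_0=1\). If Assumption 2 then fails, \(\Lambda(c)\) is empty by Lemma 2.2(3), and the volume is zero.

**Lemma 2.4.** *Let Assumption 2 hold. For \(t\in\Lambda(c)\), let \(p_1,\dots,p_{2n-1}\) be the canonical moments of \(\mu_t=\sum_i\lambda_i\delta_{t_i}\); the first \(n-1\) are those of \(c\). Then \(t\mapsto(p_n,\dots,p_{2n-1})\) is a diffeomorphism from \(\Lambda(c)\) onto \((0,1)^n\), and*
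\[
\Delta(t)\,dt=\prod_{j=1}^{n-1}p_j^{u_j}q_j^{v_j}\ \cdot\ \prod_{j=1}^{n}p_{2n-j}^{\,u_j-1}\,q_{2n-j}^{\,v_j-1}\,dp_{2n-j}. \tag{5}
\]

**Proof.** By Lemma 2.2(3), probability measures with exactly \(n\) atoms, all in \((0,1)\), correspond bijectively to interior points of \(M_{2n-1}\). With Lemma 2.2(1), this shows that the map is a smooth bijection.

Treat \(\lambda\) and \(t\) as independent variables for the moment. By the confluent Vandermonde determinant, the map \((\lambda,t)\mapsto(c_0,\dots,c_{2n-1})\) has absolute Jacobian \(\Delta^4\prod_i\lambda_i\). The map \((\lambda,t)\mapsto(c_0,\dots,c_{n-1},t)\) has absolute Jacobian \(\Delta\). Hence, for fixed \(c_0,\dots,c_{n-1}\), the map \(t\mapsto(c_n,\dots,c_{2n-1})\) has absolute Jacobian \(\Delta^3\prod_i\lambda_i>0\).

Now \(H_n(\mu_t)=\Delta^2\prod_i\lambda_i\). Also, the passage from canonical to ordinary moments is triangular, with \(\partial c_i/\partial p_i=r_{i-1}\). Therefore
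\[
\Delta(t)\,dt=\frac{dc_n\cdots dc_{2n-1}}{H_n}=\frac{r_{n-1}r_n\cdots r_{2n-2}}{H_n}\,dp_n\cdots dp_{2n-1}.
\]
The numerator contains \(p_iq_i\) to the power \(n\) if \(i<n\), and to the power \(2n-1-i\) if \(i\ge n\). By (3), the quotient contains \(p_i^{u_i}q_i^{v_i}\) if \(i<n\), and \(p_i^{\,n-v_i}q_i^{\,n-u_i}\) if \(i\ge n\). For \(i=2n-j\) we have \(n-v_i=u_j-1\) and \(n-u_i=v_j-1\). This is (5). ∎

**Theorem 2.5.** *Let Assumptions 1 and 2 hold. Let \(p_j\) be the canonical moments of \(c\), and let \(\xi_i,\eta_j\) be the atoms in Lemma 2.2(3). Put*
\[
K_n=\prod_{j=1}^n\mathrm B(u_j,v_j),\qquad V_n(c)=K_n\prod_{j=1}^{n-1}p_j^{u_j}q_j^{v_j}.
\]

(a) *For \(f(t)=t^n\),*
\[
\operatorname{vol}G(c,f)=V_n(c)=K_n\prod_{i,j}|\xi_i-\eta_j| .
\]

(b) *For \(f(t)=1/(z-t)\) with \(z>1\),*
\[
\operatorname{vol}G(c,f)=\frac{V_n(c)}{\big(z(z-1)\big)^{\lfloor n^2/4\rfloor}\prod_i(z-\xi_i)^{v_n}\prod_j(z-\eta_j)^{u_n}} . \tag{6}
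\]

(c) *For every \(f\),*
\[
\Big(\frac{\min|f^{(n)}|}{n!}\Big)^nV_n(c)\le\operatorname{vol}G(c,f)\le\Big(\frac{\max|f^{(n)}|}{n!}\Big)^nV_n(c).
\]

(d) *\(V_n(c)\le V_n(c^\circ)\), with equality if and only if \(c=c^\circ\).*

**Proof.** (a) The divided differences in (4) equal \(1\). Integrating (5) gives
\[
\operatorname{vol}G(c,t^n)=\int_{\Lambda(c)}\Delta(t)\,dt=V_n(c).
\]

Let \(\mu_-\) and \(\mu_+\) be the lower and upper measures. The signed measure \(\mu_+-\mu_-\) annihilates \(1,\dots,t^{n-1}\), takes the value \(r_{n-1}>0\) on \(t^n\), and is carried by at most \(u_n+v_n=n+1\) points. These points are therefore distinct, and \(\mu_+-\mu_-\) is \(r_{n-1}\) times the divided difference on them. In particular,
\[
\mu_-(\{\xi_i\})=\frac{r_{n-1}}{\prod_{l\ne i}|\xi_i-\xi_l|\,\prod_j|\xi_i-\eta_j|}.
\]
We multiply over \(i\) and use \(H_{u_n}(\mu_-)=\Delta(\xi)^2\prod_i\mu_-(\{\xi_i\})\). Since \(2u_n-2\le n-1\), this determinant depends only on \(c\), and (3) gives
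\[
\prod_{i,j}|\xi_i-\eta_j|=\frac{r_{n-1}^{\,u_n}}{H_{u_n}}=\prod_{j=1}^{n-1}p_j^{u_j}q_j^{v_j}. \tag{7}
\]

(b) Here \(f[s_0,\dots,s_n]=\prod_l(z-s_l)^{-1}\), so Lemma 2.3 gives
\[
\operatorname{vol}G(c,f)=\int_{\Lambda(c)}\Delta(t)\prod_i(z-t_i)^{-n-1}dt .
\]
The map \(\varphi(t)=(z-1)t/(z-t)\) is an increasing bijection of \([0,1]\), and
\[
\varphi(s)-\varphi(t)=\frac{z(z-1)(s-t)}{(z-s)(z-t)}. \tag{8}
\]
Given a measure \(\mu\) representing \(c\), let \(\tilde\mu\) be the image under \(\varphi\) of \((z-t)^{n-1}\mu\), normalized to have mass \(1\). The functions \((z-t)^{n-1}\varphi(t)^j\), \(0\le j<n\), form a basis of the polynomials of degree less than \(n\). Hence the vector \(\tilde c\) of moments of \(\tilde\mu\) of orders \(0,\dots,n-1\) depends only on \(c\), and \(\mu\mapsto\tilde\mu\) is a bijection between the representing measures of \(c\) and those of \(\tilde c\).

This bijection preserves the count in Lemma 2.2(3). So \(\tilde c\) satisfies Assumption 2, its lower and upper atoms are \(\varphi(\xi_i)\) and \(\varphi(\eta_j)\), and \(\varphi\) maps \(\Lambda(c)\) onto \(\Lambda(\tilde c)\). By (8), the substitution \(s_i=\varphi(t_i)\) yields
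\[
\operatorname{vol}G(c,f)=\big(z(z-1)\big)^{-n(n+1)/2}\,K_n\prod_{i,j}|\varphi(\xi_i)-\varphi(\eta_j)| .
\]
Applying (8) once more, and using \(n(n+1)/2-u_nv_n=\lfloor n^2/4\rfloor\), we obtain (6).

(c) Each divided difference in (4) is a value of \(f^{(n)}/n!\). Equality holds in (4) whenever \(\min|f^{(n)}|>0\), and otherwise the lower bound is trivial.

(d) The function \(p^{u_j}(1-p)^{v_j}\) has its unique maximum on \([0,1]\) at \(p=u_j/(j+1)\). By Lemma 2.2(1), this number is \(p_j^\circ\). ∎

Formula (5) also gives an exact way of drawing a ladder at random.

**A Uniform Ladder Sampler**

**Step 0.** Compute the canonical moments \(p_1,\dots,p_{n-1}\) of \(c\).

**Step 1.** For \(j=1,\dots,n\), draw \(p_{2n-j}\) independently from the law \(\mathrm{Beta}(u_j,v_j)\).

**Step 2.** Compute \(P_n\) from (1) and output its zeros.

Under Assumption 2, the output generates a ladder with positive weights, whatever \(f\) is. For \(f(t)=t^n\), its ladder point is uniformly distributed on \(G(c,f)\). The objective value of that point is \(\sum_i\lambda_it_i^n=c_n^-+r_{n-1}p_n\). Thus the objective value of a uniformly random ladder point has a rescaled \(\mathrm{Beta}(u_n,v_n)\) law for every such \(c\).

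## 3. A limit theorem.

In this section, \(\sigma\) is a probability measure on \([0,1]\) with infinite support. Its moments of orders \(0,\dots,n-1\) satisfy Assumption 2 for every \(n\), and we write \(V_n(\sigma)\) for the corresponding value of \(V_n\). By Theorem 2.5,
\[
\frac{V_n(\sigma)}{V_n(c^\circ)}=e^{-D_{n-1}(\sigma)},\qquad
D_m(\sigma)=\sum_{j=1}^m\Big(u_j\log\frac{p_j^\circ}{p_j}+v_j\log\frac{q_j^\circ}{q_j}\Big).
\]
Every term of this sum is nonnegative, by the proof of Theorem 2.5(d). Let \(D(\sigma)=\lim_mD_m(\sigma)\in[0,\infty]\).

Suppose that \(d\sigma=w\,dt\) and that, in \(L^2(0,\pi)\),
\[
\log w\Big(\frac{1+\cos\theta}2\Big)=a_0+\sum_{k\ge1}a_k\cos k\theta . \tag{9}
\]
We then define the *energy* of \(\sigma\) as \(E(\sigma)=\frac18\sum_{k\ge1}ka_k^2\). For all other measures we put \(E(\sigma)=\infty\).

We shall prove that \(D=E\). The plan of stripping recurrence coefficients and then using semicontinuity is that of Killip and Simon [11].

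### 3.1. Changing finitely many canonical moments.

**Lemma 3.1.** *If \(p_j=p_j^\circ\) for all large \(j\), then \(E(\sigma)=D(\sigma)\).*

**Proof.** Delete the first \(j\) rows and columns of the Jacobi matrix of \(\sigma\). The result is a compression of that matrix, so its spectral measure \(\sigma_j\) is a probability measure on \([0,1]\). The functions \(m_j(z)=\int(t-z)^{-1}d\sigma_j(t)\) satisfy
\[
m_j=\frac1{\beta_j-z-\gamma_{j+1}m_{j+1}}. \tag{10}
\]
They map the upper half-plane into itself, are positive on \((-\infty,0)\) and negative on \((1,\infty)\), and equal \(-1/z+O(z^{-2})\) at infinity. In the upper half-plane we write
\[
\log m_j=\rho_j+i\psi_j,\qquad 0<\psi_j<\pi .
\]
Choose \(N\) such that \(m_N=m_N^\circ\) and \(\gamma_j=\gamma_j^\circ\) for \(j>N\).

*Step 1. Boundary behavior.* The function \(m_0^\circ\) is \(L(z)=\log\frac{z-1}z\). It continues analytically across \((0,1)\) from above, with values \(\log\frac{1-t}t+i\pi\). By (10) and \(m_N=m_N^\circ\), every \(m_j\) and every \(m_j^\circ\) has the form
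\[
\frac{A_1L+B_1}{A_2L+B_2},
\]
where the \(A_l,B_l\) are real polynomials and \(A_1B_2-A_2B_1\) is a positive constant. So each of them continues analytically across \((0,1)\), with positive imaginary part there.

Let \(e\in\{0,1\}\), \(\delta=|z-e|\) and \(\ell=\log(1/\delta)\). The polynomials \(A_l\) and \(B_l\) do not both vanish at \(e\).

- If \(A_l(e)=0\), then \(A_lL+B_l\) has a nonzero limit at \(e\), and its logarithmic derivative is \(O(\ell)\).
- If \(A_l(e)\ne0\), then \(|A_lL+B_l|\asymp\ell\), and the logarithmic derivative is
\[
\frac{A_l'}{A_l}+\frac{L'+(B_l/A_l)'}{L+B_l/A_l}.
\]
The last numerator is \(O(1/\delta)\). On \((0,1)\) it is real, while the denominator has imaginary part \(\pi\).

In either case, as \(\delta\to0\),
\[
\log m_j=O(\log\ell),\qquad(\log m_j)'=O\Big(\frac1{\delta\ell}\Big),\qquad \psi_j'=O\Big(\frac1{\delta\ell^2}\Big)\ \text{ on }(0,1). \tag{11}
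\]
The same estimates hold for \(m_j^\circ\).

By (11), the variation of \(\psi_j\) along a semicircle of radius \(\delta\) about \(e\) tends to zero. Hence
\[
\psi_j(0+)=0,\qquad\psi_j(1-)=\pi. \tag{12}
\]
Since \(m_0=O(\ell)\), the measure \(\sigma\) has no atoms at the endpoints. By Stieltjes inversion, \(d\sigma=w\,dt\) with \(w=\pi^{-1}\operatorname{Im}m_0\).

Put \(y_j=\log\operatorname{Im}m_j\) on \((0,1)\). Taking imaginary parts in (10) gives
\[
y_j=\rho_j+\log\sin\psi_j=y_{j+1}+2\rho_j+\log\gamma_{j+1}. \tag{13}
\]
Let \(R=\sum_{j<N}\rho_j\) and \(\Psi=\sum_{j<N}\psi_j\). Since \(y_0^\circ=\log\pi\) and \(y_N=y_N^\circ\), summing (13) gives constants \(\kappa,\kappa'\) such that
\[
y_N=\kappa-2R^\circ,\qquad\log w=2(R-R^\circ)+\kappa'. \tag{14}
\]
All line integrals below without a specified path are over \((0,1)\). They converge absolutely, because (11), (13) and (14) bound their integrands near the endpoints by \(O(\log\ell/(\delta\ell^2))\).

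*Step 2. A symmetry.* Let \(\rho+i\psi\) and \(\hat\rho+i\hat\psi\) be any two of the functions \(\log m_j\), \(\log m_j^\circ\). By the Cauchy–Riemann equations, the form \(\rho\,d\hat\psi-\hat\rho\,d\psi\) is closed in the upper half-plane. Integrate it around the upper half-disc of radius \(T\), with half-discs of radius \(\delta\) about \(0\) and \(1\) removed.

The form vanishes along the real axis outside \([0,1]\), where \(\psi\) and \(\hat\psi\) are locally constant. The small arcs contribute \(O(\log\ell/\ell)\), by (11). The large arc contributes \(O(\log T/T)\), because both functions differ from \(\log(-1/z)\) by functions analytic and zero at infinity. In the limit,
\[
\int\rho\,d\hat\psi=\int\hat\rho\,d\psi . \tag{15}
\]

*Step 3. The energy as a boundary integral.* The function \(h=\sum_{j<N}(\log m_j-\log m_j^\circ)\) is real on \(\mathbb R\setminus[0,1]\). By reflection, it is analytic on the complement of \([0,1]\) in the Riemann sphere, and \(h(\infty)=0\). The substitution \(z=(2+s+s^{-1})/4\) turns it into a power series \(\sum_{k\ge1}h_ks^k\) in the unit disc, with real coefficients. By (11), this series belongs to the Hardy space \(H^2\). So (14) shows that (9) holds with \(a_k=2h_k\) for \(k\ge1\).

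The Dirichlet integral of \(h\) is \(\pi\sum_kkh_k^2=2\pi E(\sigma)\), and half of it comes from the upper half-plane. Apply Stokes' theorem to \(\operatorname{Re}h\,d\operatorname{Im}h\) on the region of Step 2. The arcs again contribute nothing in the limit. With (15), we obtain
\[
\pi E(\sigma)=\int(R-R^\circ)\,d(\Psi-\Psi^\circ)=\int(R-2R^\circ)\,d\Psi+\int R^\circ\,d\Psi^\circ . \tag{16}
\]

*Step 4. Evaluation.* By (13), for each \(j<N\),
\[
y_N=\log\sin\psi_j-\rho_j-2\sum_{j<i<N}\rho_i-\sum_{j<i\le N}\log\gamma_i .
\]
Integrate this against \(d\psi_j\) and sum over \(j\). By (12), \(\int d\psi_j=\pi\) and \(\int\log\sin\psi_j\,d\psi_j=-\pi\log2\). By (15), the terms containing the \(\rho_i\) add up to \(-\int R\,d\Psi\). Substituting \(y_N=\kappa-2R^\circ\), we get
\[
\int(R-2R^\circ)\,d\Psi=-N\pi(\kappa+\log2)-\pi\sum_{i=1}^Ni\log\gamma_i .
\]
The same computation for Lebesgue measure, with the same \(N\) and \(\kappa\), gives
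\[
-\int R^\circ\,d\Psi^\circ=-N\pi(\kappa+\log2)-\pi\sum_{i=1}^Ni\log\gamma_i^\circ .
\]
Subtracting and using (16), we find
\[
E(\sigma)=\sum_{i\ge1}i\log(\gamma_i^\circ/\gamma_i).
\]
Finally, insert \(\gamma_i=q_{2i-2}p_{2i-1}q_{2i-1}p_{2i}\). In the resulting finite sum, \(\log(p_j^\circ/p_j)\) has coefficient \(u_j\) and \(\log(q_j^\circ/q_j)\) has coefficient \(v_j\). So the sum is \(D(\sigma)\). ∎

### 3.2. Smooth densities.

We use the following special case of [3, Theorem 1.20], transferred to \([0,1]\). If \(\log w\) is a real polynomial with expansion (9), then, as \(k\to\infty\),
\[
\frac{H_k(w\,dt)}{H_k(dt)}=\exp\Big(ka_0+\frac18\sum_{l\ge1}la_l^2+o(1)\Big),\qquad
\frac{H_k(\chi w\,dt)}{H_k(\chi\,dt)}=e^{ka_0+O(1)}, \tag{17}
\]
where \(\chi(t)=t\) or \(\chi(t)=1-t\).

**Lemma 3.2.** *If \(d\sigma=w\,dt\) and \(\log w\) is a polynomial, then \(D(\sigma)\le E(\sigma)\).*

**Proof.** Put \(\varepsilon_k=\log(r_{2k}/r_{2k}^\circ)-a_0\). By (7) with \(n=2k+1\), and the first formula in (17),
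\[
D_{2k}(\sigma)=\log\frac{H_{k+1}}{H_{k+1}^\circ}-(k+1)\log\frac{r_{2k}}{r_{2k}^\circ}=E(\sigma)+o(1)-(k+1)\varepsilon_k .
\]
If \(D(\sigma)>E(\sigma)\), there is therefore \(b>0\) with \(\varepsilon_k\le-b/(k+1)\) for all large \(k\). Then \(\sum_{k<K}\varepsilon_k\to-\infty\).

On the other hand, \(p_{2k+1}^\circ=\frac12\). So (2) and the second formula in (17) give
\[
\prod_{k=0}^{K-1}\Big(\frac{r_{2k}}{r_{2k}^\circ}\Big)^2\,4p_{2k+1}q_{2k+1}=e^{2Ka_0+O(1)} .
\]
Since \(4p_{2k+1}q_{2k+1}\le1\), the sums \(\sum_{k<K}\varepsilon_k\) are bounded below. This is a contradiction. ∎

### 3.3. General measures.

**Theorem 3.3.** *Let \(\sigma\) be a probability measure on \([0,1]\) with infinite support.*

(a) *The following identity holds in \([0,\infty]\):*
\[
\sum_{j\ge1}\Big(u_j\log\frac{p_j^\circ}{p_j}+v_j\log\frac{q_j^\circ}{q_j}\Big)=E(\sigma).
\]

(b) *The ratio \(V_n(\sigma)/V_n(c^\circ)\) is non-increasing in \(n\) and tends to \(e^{-E(\sigma)}\). In particular, it stays bounded away from zero if and only if \(\sigma\) is absolutely continuous and (9) holds with \(\sum_kka_k^2<\infty\).*

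**Proof.** (a) The Lebedev–Milin inequality ([5, Chapter 5]) states that a real series \(g=\sum_{k\ge1}a_k\cos k\theta\) satisfies
\[
\frac1\pi\int_0^\pi e^{2g}d\theta\le\exp\Big(\sum_{k\ge1}ka_k^2\Big).
\]
When the right side is finite, let \(\nu_g\) be the probability measure proportional to \(e^g\,dt\), where \(t=(1+\cos\theta)/2\). Every measure of finite energy has this form.

Suppose that \(g_m\to g\) in \(L^2\) and that the energies \(E(\nu_{g_m})\) are bounded. Then \(E(\nu_g)\le\liminf_mE(\nu_{g_m})\) by Fatou's lemma. The functions \(e^{g_m}\) are bounded in \(L^2\) and converge in measure, so they converge to \(e^g\) in \(L^1(d\theta)\), and hence in \(L^1(dt)\). Therefore \(\nu_{g_m}\to\nu_g\) weakly. We use this observation twice.

First let \(E(\sigma)<\infty\), so that \(\sigma=\nu_g\). Let \(g_m\) be the partial sums of \(g\), which are polynomials in \(t\). For fixed \(k\), the quantity \(D_k\) is a continuous function of finitely many moments. By Lemma 3.2,
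\[
D_k(\sigma)=\lim_mD_k(\nu_{g_m})\le\lim_mE(\nu_{g_m})=E(\sigma).
\]
Thus \(D(\sigma)\le E(\sigma)\).

Next let \(D(\sigma)<\infty\). Let \(\sigma^{(m)}\) have the canonical moments \(p_1,\dots,p_m,p_{m+1}^\circ,p_{m+2}^\circ,\dots\). It shares its first \(m\) moments with \(\sigma\), so \(\sigma^{(m)}\to\sigma\) weakly. By Lemma 3.1,
\[
E(\sigma^{(m)})=D_m(\sigma)\le D(\sigma).
\]
Write \(\sigma^{(m)}=\nu_{g_m}\). The energy bound makes the \(L^2\) tails of the cosine series \(g_m\) uniformly small, so a subsequence converges in \(L^2\) to some \(g\). By the observation above, \(\sigma=\nu_g\) and \(E(\sigma)\le D(\sigma)\).

Each of the two inequalities is trivial when its right side is infinite. Hence \(D(\sigma)=E(\sigma)\).

(b) The ratio equals \(e^{-D_{n-1}(\sigma)}\), and \(D_m(\sigma)\) is non-decreasing with limit \(E(\sigma)\). ∎

## 4. Examples.

**Example 1.** We compare ladder points with all basic points for \(f(t)=t^n\). By the Jacobian in Lemma 2.3 and Selberg's integral (see [1]), the basic points fill the volume
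\[
S_n=\int_\Sigma\Delta(t)\,dt=\prod_{j=1}^n\mathrm B(j,j).
\]
By Theorem 2.5(d), the largest share that the ladder points of a nonzero objective can occupy is \(F_n=V_n(c^\circ)/S_n\).

**Table 1.** Exact values for \(f(t)=t^n\) and the \(L_1\) objective

| \(n\) | \(V_n(c^\circ)\) | \(S_n\) | \(F_n\) |
|---|---|---|---|
| 2 | 1/8 | 1/6 | 3/4 |
| 3 | 1/324 | 1/180 | 5/9 |
| 4 | 1/62208 | 1/25200 | 175/432 |
| 5 | 1/54000000 | 1/15876000 | 147/500 |

Put \(b_j=(p_j^\circ)^{u_j}(q_j^\circ)^{v_j}\). Then \(b_j=2^{-j-1}\) for odd \(j\), and \(b_j=2^{-j-1}\big(1+\frac1{2j}+O(j^{-2})\big)\) for even \(j\). Stirling's formula gives
\[
\mathrm B(u_n,v_n)=\sqrt{\frac{8\pi}{n+1}}\;b_n\Big(1+\frac1{4n}+O(n^{-2})\Big),\qquad
\mathrm B(n,n)=\sqrt{\frac{4\pi}n}\;4^{-n}\Big(1+\frac1{8n}+O(n^{-2})\Big).
\]
Consequently,
\[
\frac{F_n}{F_{n-1}}=\frac{\mathrm B(u_n,v_n)\,b_{n-1}}{\mathrm B(n,n)}=\frac1{\sqrt2}\Big(1+\frac1{8n}+O(n^{-2})\Big).
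\]
It follows that \(F_n\sim C\,n^{1/8}\,2^{-n/2}\) for a constant \(C>0\).

**Example 2.** If \(\sigma\) has density proportional to \(e^{\alpha t}\), then \(a_1=\alpha/2\) and \(a_k=0\) for \(k\ge2\). So \(V_n(\sigma)\ge e^{-\alpha^2/32}V_n(c^\circ)\) for all \(n\), and the constant is the best possible.

The arcsine measure behaves differently. It gives the objective of the cosine problem [13, Example 4] after the substitution \(t=(1+\cos\theta)/2\). All its canonical moments equal \(\frac12\) ([4]), and its energy is infinite. Here
\[
\frac{V_n(\sigma)}{V_n(c^\circ)}=\prod_{j<n}\frac{2^{-j-1}}{b_j}\sim C'n^{-1/4}
\]
for a constant \(C'>0\).

**Example 3.** The test problem [13, Example 2] is P\((c^\circ,\tan)\). We show that, with \(z=\pi/2\),
\[
\operatorname{vol}G(c^\circ,\tan)=\frac{V_n(c^\circ)\,\big(1+O(ne^{-n/6})\big)}{\big(z(z-1)\big)^{\lfloor n^2/4\rfloor}\prod_i(z-\xi_i)^{v_n}\prod_j(z-\eta_j)^{u_n}} . \tag{18}
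\]
For even \(n\), the \(\xi_i\) and \(\eta_j\) are the Gauss and Lobatto nodes for Lebesgue measure on \([0,1]\). For odd \(n\), they are the nodes of the two Radau rules.

All derivatives of the tangent are positive on \((0,1)\), so equality holds in (4). Let \(z_k=(2k+1)z\). The expansion \(\tan s=\sum_{k\in\mathbb Z}(z_k-s)^{-1}\), summed symmetrically, converges uniformly in a complex neighborhood of \([0,1]\). Hence
\[
\tan[t_1,\dots,t_n,t_i]=\sum_{k\in\mathbb Z}\frac1{(z_k-t_i)^2\prod_{j\ne i}(z_k-t_j)} .
\]
For \(k\ne0\) and \(s\in[0,1]\), we have \(|z_k-s|\ge|k|z\) and \(|z_k-s|\ge z+s\). So \((z-s)/|z_k-s|\) is at most \(1/|k|\), and also at most \((z-s)/(z+s)\le e^{-s}\). The \(k\)-th term is therefore, in absolute value, at most \(k^{-2}\exp(1-\sum_jt_j)\) times the term with \(k=0\).

For \(t\in\Lambda(c^\circ)\), the \(t_j\) are the zeros of the polynomial \(P_n\) of \(\mu_t\). Since \(p_j^\circ\ge\frac13\) and \(q_j^\circ\ge\frac12\), the recurrence (1) gives
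\[
\sum_{j=1}^nt_j=\sum_{k=0}^{n-1}\beta_k=\sum_{j=1}^{2n-1}\zeta_j\ge\sum_{j=1}^{n-1}\zeta_j^\circ\ge\frac{n-1}6 .
\]
Thus, uniformly on \(\Lambda(c^\circ)\), each of the \(n\) divided differences in (4) equals that of \(1/(z-t)\) times \(1+O(e^{-n/6})\). Formula (18) now follows from Theorem 2.5(b).

## 5. Summary.

We have measured the set of generalized ladder points for one-sided polynomial approximation on an interval. For \(f(t)=t^n\), its volume is a constant times the product of the distances between the lower and upper atoms of the objective. The \(L_1\) objective alone maximizes this volume, up to scale. For objectives given by a fixed probability measure with infinite support, the limiting ratio to that maximum is exactly \(e^{-E(\sigma)}\). The volume is also known exactly for \(f(t)=1/(z-t)\), \(z>1\), and up to an exponentially small relative error for the tangent test problem. For other \(f\in C^n[0,1]\) we obtain the two-sided bounds of Theorem 2.5(c). Non-polynomial constraint systems are not covered.
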